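\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FD}{\mathcal{F}_D}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\hMMD}{\widehat{\mathrm{MMD}}}

\begin{document}

\title{A Short Proof of the Excess Risk Bound for\\
Adversarial Transform Particle Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adversarial transform particle filter (ATPF) of Gong, Lin and Zhang learns
a map from prior to posterior particles by matching self-normalized importance
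sampling estimates. Its main guarantee is a nonasymptotic bound on the excess
risk. However, these estimates are ratios, and the existing proof handles them
through a bias theorem, a gradient calculation in all particles jointly, and a
conditioning argument for the denominator. In this paper, we give a proof that
needs none of these steps. Specifically, we use Fieller's device to turn a
deviation of the ratio into a statement about the sign of a sum of independent
variables, which one Chernoff bound controls. The resulting tail bound has no
$\chi^2$ bias term, no term for the denominator, and smaller constants. It
yields the accompanying oracle inequality for every class with at least two
test functions, and we show that the original form of that inequality can fail
for a class with only one. The only nonelementary result used in the proof is
the Pr\'ekopa--Leindler inequality.
\end{abstract}

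\section{Introduction}
\label{sec:intro}

Ensemble methods for data assimilation track a hidden state by updating a set
of particles whenever an observation arrives. The particle filter
\citep{gordon1993} changes the weights of the particles, whereas the ensemble
Kalman filter \citep{evensen1994} moves them. More recent methods move the
particles by a map trained under the maximum mean discrepancy (MMD;
\citealp{zeng2024,gong2025,zeng2026}). Among them, the adversarial transform
particle filter (ATPF) of \citet{gong2025} obtains its training target by
self-normalized importance sampling (SNIS). The main theoretical result of that
work, its Theorem~2, bounds the gap between the empirical and population losses
uniformly over all candidate maps, and hence bounds the excess risk of the
trained map.

The obstacle in proving this result is that an SNIS estimate is a ratio of two
dependent sums. Exponential inequalities for such ratios are commonly obtained
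by controlling the numerator and the denominator separately
(\citealp[Lemma~4]{douc2011}; \citealp[Theorem~8]{cardoso2022}). The proof of
\citet{gong2025}, which is the only proof of their theorem known to us, treats
the ratio as a function of all the particles. It centers the ratio at its mean
and bounds the resulting bias by a theorem of \citet{agapiou2017}. It then
bounds the gradient of the ratio on the event that the denominator is close to
its mean, applies log-concave concentration conditionally on that event, and
estimates the probability of the complement. The conditional step needs further
justification, because the event need not be convex and the conditioned law
need not be log-concave.

In this paper, we replace all of these steps by one observation. For
nonnegative weights with a positive sum and any threshold $c$,
\begin{equation}\label{eq:fieller}
  \frac{\sum_j w(x_j)f(x_j)}{\sum_j w(x_j)}>c
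  \quad\Longleftrightarrow\quad
  \sum_j w(x_j)\bigl(f(x_j)-c\bigr)>0 .
\end{equation}
When $c$ exceeds the posterior expectation of $f$, the summands on the right
are independent, have negative mean, and are globally Lipschitz functions of a
single particle. A Chernoff bound therefore applies directly.

The ingredients are classical, and our contribution is the shorter proof and
sharper bound that they give here. Clearing the denominator is the device of
\citet{fieller1954}. The closest use of it that we know is by
\citet{owen2025}, who writes SNIS as an estimating equation and proves the
consistency of a variant by checking signs on either side of the true value.
Combining such a sign check with a Chernoff bound is familiar from robust mean
estimation \citep{catoni2012}. We also use the exponential moment bound of
\citet{maurey1991} and the usual symmetrization argument
\citep{pollard1984,vdvw1996}, and include proofs of both. The choice of covers
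and the final comparison of minimizers follow \citet{gong2025}.

Section~\ref{sec:setting} describes the model and the estimator.
Section~\ref{sec:theory} states our bound and shows how it implies the original
one, and Section~\ref{sec:conc} discusses its scope. Appendix~\ref{app:proofs}
contains the complete proof, and Appendix~\ref{app:single} treats the case of a
single test function.

\section{State-Space Models and the ATPF}
\label{sec:setting}

\subsection{State-Space Models}

In a state-space model, a latent state $x_t\in\RR^d$ is observed through
$y_t=\mathcal H_t(x_t)+\varepsilon_t$. The analysis step updates the prior
$P_t$ of $x_t$ to the posterior $Q_t$ by means of a nonnegative weight function
$w_t$, proportional to the likelihood of $y_t$. The theorem concerns one such
step, so we fix $t$ and drop it from the notation. Writing
$\mu f=\int f\,\mathrm d\mu$, Bayes' rule becomes
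\begin{equation}\label{eq:bayes}
  Qf=\frac{P(wf)}{m},\qquad m:=Pw>0 .
\end{equation}

\subsection{Adversarial Transform Particle Filter}

Let $\hat P$ be the filter's estimate of the prior, regarded as a fixed
distribution. Given i.i.d.\ particles $X_1,\dots,X_{N_1}$ from $\hat P$ and
i.i.d.\ particles $X'_1,\dots,X'_{N_2}$ from $P$, define the probability
measures
\[
  \tilde P=\frac1{N_1}\sum_{i=1}^{N_1}\delta_{X_i},\qquad
  \tilde Q=\frac{\sum_{j=1}^{N_2}w(X'_j)\,\delta_{X'_j}}
                {\sum_{j=1}^{N_2}w(X'_j)} .
\]
If all the weights vanish, $\tilde Q$ may be any probability measure. Let $\FD$
be a nonempty class of test functions and $\GG$ a nonempty class of measurable
maps from $\RR^d$ to $\RR^d$. The population and empirical losses of $G\in\GG$
are
\[
  \MMD(G)=\sup_{f\in\FD}\bigl|\hat P(f\circ G)-Qf\bigr|,\qquad
  \hMMD(G)=\sup_{f\in\FD}\bigl|\tilde P(f\circ G)-\tilde Qf\bigr| .
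\]
Thus $\MMD(G)$ abbreviates $\MMD(G_\#\hat P\|Q)$. The ATPF moves the particles
by a minimizer $\hat G$ of $\hMMD$ over $\GG$. As is customary, we take all
suprema and random covering numbers to be measurable.

\section{Theoretical Properties}
\label{sec:theory}

\subsection{Upper Bounds on the Excess Risk}

We use Assumptions 2, 4 and 5 of \citet{gong2025}, restated below with positive
constants $B,\beta,\gamma$. Their Assumptions 1 and 3 and their
differentiability requirement are not needed.

\begin{assumption}[Boundedness]\label{ass:bdd}
$0\le w\le B$, and $\|f\|_\infty\le B$ for all $f\in\FD$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
The weight $w$ and all $f\in\FD$ are $\beta$-Lipschitz for the Euclidean norm
$\|\cdot\|$.
\end{assumption}

\begin{assumption}[Strong log-concavity]\label{ass:slc}
$P$ has a density $e^{-\psi}$, where $\psi:\RR^d\to(-\infty,\infty]$ and
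$\psi(x)-\frac\gamma2\|x\|^2$ is convex.
\end{assumption}

By the triangle inequality, the uniform gap between the two losses splits into
one term for each sample:
\begin{equation}\label{eq:split}
  \Delta:=\sup_{G\in\GG}\bigl|\MMD(G)-\hMMD(G)\bigr|
  \le\underbrace{\sup_{h\in\FD\circ\GG}|\tilde Ph-\hat Ph|}_{=:\Delta_1}
    +\underbrace{\sup_{f\in\FD}|\tilde Qf-Qf|}_{=:\Delta_2}.
\end{equation}
Let $\mathscr N_\infty(a,\FD)$ be the least number of closed sup-norm balls of
radius $a$ that cover $\FD$. Define $\mathscr N_1(a,\GG,X^{1:N_1})$ in the same
way for the pseudometric $N_1^{-1}\sum_i\|G(X_i)-G'(X_i)\|$. We allow arbitrary
centers, so our bounds also hold if the balls must be open or centered in the
class. Put
\[
  K_1(\varepsilon)=\mathscr N_\infty\Bigl(\frac{\varepsilon}{32},\FD\Bigr)\,
  \EE\mathscr N_1\Bigl(\frac{\varepsilon}{32\beta},\GG,X^{1:N_1}\Bigr),\qquad
  K_2(\varepsilon)=\mathscr N_\infty\Bigl(\frac{\varepsilon}{6},\FD\Bigr),
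\]
and note that $K_1(\varepsilon)\ge K_2(\varepsilon)\ge1$.

The following consequence of \eqref{eq:fieller} is the main step. It measures
the deviation from the posterior expectation itself, so no bias has to be
estimated.

\begin{proposition}[Tail bound for SNIS]\label{prop:snis}
Under Assumptions \ref{ass:bdd}--\ref{ass:slc}, for every $\beta$-Lipschitz
function $f$ with $\|f\|_\infty\le B$ and every $s>0$,
\[
  \PP\bigl(\tilde Qf-Qf>s\bigr)
  \le\exp\Bigl(-\frac{\gamma N_2m^2s^2}{36B^2\beta^2}\Bigr).
\]
\end{proposition}

A union bound then controls $\Delta_2$, while $\Delta_1$ is the supremum of an
ordinary empirical process. This leads to the main result.

\begin{theorem}[Upper bound on the excess risk]\label{thm:main}
Let Assumptions \ref{ass:bdd}--\ref{ass:slc} hold.

\noindent\textup{(a)} For all $N_1,N_2\ge1$ and $\varepsilon>0$,
\begin{equation}\label{eq:tail}
  \PP(\Delta>\varepsilon)\le
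  2K_1(\varepsilon)\exp\Bigl(-\frac{N_1\varepsilon^2}{64B^2}\Bigr)
  +2K_2(\varepsilon)
   \exp\Bigl(-\frac{\gamma N_2m^2\varepsilon^2}{1296B^2\beta^2}\Bigr).
\end{equation}

\noindent\textup{(b)} Suppose that $\FD$ contains at least two functions. For
$\delta\in(0,1)$, let
\begin{equation}\label{eq:r}
  r(\varepsilon)=\Biggl(64B\sqrt{\frac{\log K_1(\varepsilon)}{N_1}}
  +\frac{64B\beta}{\sqrt\gamma\,m}\sqrt{\frac{\log K_2(\varepsilon)}{N_2}}
  \Biggr)\sqrt{\log\frac3\delta}.
\end{equation}
There are thresholds $N_1(\delta),N_2(\delta)$ with the following property. If
$N_1\ge N_1(\delta)$, $N_2\ge N_2(\delta)$, and $\varepsilon>0$ satisfies
$r(\varepsilon)\le\varepsilon$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
  \Delta\le\varepsilon\qquad\text{and}\qquad
  \MMD(\hat G)\le\inf_{G\in\GG}\MMD(G)+2\varepsilon .
\end{equation}
\end{theorem}

\subsection{Comparison with the Original Bound}

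Let $b=12B(\chi^2(Q\|P)+1)/N_2$. In our notation, the first assertion of
Theorem~2 in \citet{gong2025} is
\begin{align*}
  \PP(\Delta>\varepsilon+b)\le{}&
  8K_1(\varepsilon)\exp\Bigl(-\frac{N_1\varepsilon^2}{2048B^2}\Bigr)
  +2K_2(\varepsilon)
   \exp\Bigl(-\frac{\gamma N_2m^2\varepsilon^2}{5760B^2\beta^2}\Bigr)\\
  &+2\exp\Bigl(-\frac{N_2m^2}{2B^2}\Bigr).
\end{align*}
Since $b\ge0$, this follows from \eqref{eq:tail} term by term, with the same
covering radii.

The second assertion is that, for all sufficiently large $N_1$ and $N_2$, with
probability at least $1-\delta$,
\begin{equation}\label{eq:original}
  \MMD(\hat G)\le\inf_{G\in\GG}\MMD(G)+2b+2r(\varepsilon(\delta)),
\end{equation}
where their appendix defines $\varepsilon(\delta)$ as the solution of
$\varepsilon=r(\varepsilon)$. Taking $\varepsilon=\varepsilon(\delta)$ in
\eqref{eq:oracle} gives \eqref{eq:original}, even without the term $2b$.

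Our formulation of part (b) differs from the original in two respects. First,
covering numbers have jumps, so $\varepsilon=r(\varepsilon)$ need not have a
solution. We therefore allow every $\varepsilon$ with
$r(\varepsilon)\le\varepsilon$. As $r$ is nonincreasing, this includes
$\max\{a,r(a)\}$ for any $a>0$ with $r(a)<\infty$. Second, we exclude a class
with only one test function. In that case $\log K_2\equiv0$, and
\eqref{eq:original} is false in general (Appendix~\ref{app:single}). If each
$K_i$ in \eqref{eq:r} is replaced by $\max\{K_i,2\}$, our proof gives part (b)
for every class and all sample sizes.

\section{Conclusion and Discussion}
\label{sec:conc}

We have proved the excess risk bound for the ATPF with one Chernoff bound for
each sample. Clearing the denominator before taking probabilities removes the
bias estimate, the gradient of the ratio and the conditioning. It also means
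that log-concavity is used only for the law of a single particle.

The argument also clarifies the role of the assumptions. The summands in
\eqref{eq:fieller} lie in an interval of length $2B^2$ when $|c|\le B$. Under
Assumption~\ref{ass:bdd} alone, Hoeffding's inequality therefore gives the
bound $\exp(-N_2m^2s^2/(2B^4))$ in Proposition~\ref{prop:snis}, of the same
type as those of \citet{douc2011} and \citet{cardoso2022}. So boundedness
already gives exponential decay, and the other two assumptions replace a factor
$B^2$ by a multiple of $\beta^2/\gamma$. Like the original theorem, our result
concerns one analysis step with i.i.d.\ particles. It does not address the
dependence created by resampling over time.

\appendix

\section{Proofs}
\label{app:proofs}

We use the Pr\'ekopa--Leindler inequality in its midpoint form
\citep[see][inequality (1.1)]{bobkov2000}: if $u,v,k\ge0$ are measurable on
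$\RR^d$ and $u(x)v(y)\le k(\frac{x+y}2)^2$ for all $x,y$, then
$\int u\int v\le(\int k)^2$. The next lemma and its proof are due to
\citet[Section~III]{maurey1991}, who writes out the Gaussian case and remarks
that only uniform convexity is used.

\begin{lemma}\label{lem:mgf}
Under Assumption~\ref{ass:slc}, every bounded $\ell$-Lipschitz function $g$
satisfies $Pe^{g}\le\exp(Pg+\ell^2/\gamma)$.
\end{lemma}

\begin{proof}
For all $x,y$,
\[
  g(x)-g(y)\le\ell\|x-y\|\le\frac{\ell^2}\gamma+\frac\gamma4\|x-y\|^2,\qquad
  \psi(x)+\psi(y)\ge2\psi\Bigl(\frac{x+y}2\Bigr)+\frac\gamma4\|x-y\|^2 .
\]
Hence the Pr\'ekopa--Leindler inequality applies to $u=e^{g-\psi}$,
$v=e^{-g-\psi}$ and $k=e^{\ell^2/(2\gamma)-\psi}$, and gives
$Pe^{g}\cdot Pe^{-g}\le e^{\ell^2/\gamma}$. Finally, $Pe^{-g}\ge e^{-Pg}$ by
Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:snis}]
Let $c=Qf+s$. If $c\ge B$, the event $\{\tilde Qf>c\}$ is empty, so we may
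assume $|c|\le B$. The function $g=w\,(f-c)$ has mean $Pg=-ms$ by
\eqref{eq:bayes}, and
\[
  |g(x)-g(y)|\le w(x)\,|f(x)-f(y)|+|f(y)-c|\,|w(x)-w(y)|\le3B\beta\|x-y\| .
\]
If $\tilde Qf>c$, then $\sum_jg(X'_j)\ge0$; this holds also when all the
weights vanish. By Markov's inequality and Lemma~\ref{lem:mgf}, for every
$\lambda>0$,
\[
  \PP(\tilde Qf>c)\le\bigl(Pe^{\lambda g}\bigr)^{N_2}
  \le\exp\Bigl(-N_2\lambda ms+\frac{9N_2\lambda^2B^2\beta^2}{\gamma}\Bigr).
\]
Take $\lambda=\gamma ms/(18B^2\beta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
We may assume $K_1(\varepsilon)<\infty$. We may also take the centers of any
cover of $\FD$ to be $\beta$-Lipschitz and bounded by $B$: replace each center
by the average of the pointwise supremum and infimum of the members of $\FD$ in
its ball. By \eqref{eq:split}, it suffices to bound
$\PP(\Delta_i>\varepsilon/2)$ by the $i$th term of \eqref{eq:tail}.

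\emph{The weighted sample.}
Take a minimal $\varepsilon/6$-cover of $\FD$. Since $\tilde Q$ and $Q$ are
probability measures, replacing $f$ by its center changes $\tilde Qf-Qf$ by at
most $\varepsilon/3$. Thus $\Delta_2>\varepsilon/2$ forces
$|\tilde Qf_0-Qf_0|>\varepsilon/6$ for some center $f_0$.
Proposition~\ref{prop:snis}, applied to the $2K_2(\varepsilon)$ functions
$\pm f_0$ with $s=\varepsilon/6$, gives the second term of \eqref{eq:tail}.

\emph{The unweighted sample.}
Write $n=N_1$. Let $(Y_i)$ be an independent copy of $(X_i)$, let $(\sigma_i)$
be independent uniform signs, and put $R(h)=n^{-1}\sum_i\sigma_ih(X_i)$. For
$\lambda>0$, with suprema over $h\in\FD\circ\GG$,
\begin{equation}\label{eq:symm}
  \EE e^{\lambda\Delta_1}
  \le\EE\exp\Bigl(\lambda\sup_h\Bigl|\frac1n\sum_{i=1}^n
      \sigma_i\bigl(h(X_i)-h(Y_i)\bigr)\Bigr|\Bigr)
  \le\EE\exp\Bigl(2\lambda\sup_h|R(h)|\Bigr).
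\end{equation}
The first step uses Jensen's inequality and the exchangeability of $X_i$ and
$Y_i$. The second uses the triangle and Cauchy--Schwarz inequalities.

Given $(X_i)$, take a minimal $\varepsilon/32$-cover of $\FD$ and a minimal
empirical $\varepsilon/(32\beta)$-cover of $\GG$. If $f_0$ and $G_0$ are the
centers for $f$ and $G$, then
\[
  |R(f\circ G)-R(f_0\circ G_0)|
  \le\|f-f_0\|_\infty+\frac\beta n\sum_{i=1}^n\|G(X_i)-G_0(X_i)\|
  \le\frac{\varepsilon}{16}.
\]
For each pair of centers, $e^{|z|}\le e^z+e^{-z}$ and $\cosh z\le e^{z^2/2}$
give $\EE_\sigma e^{2\lambda|R(f_0\circ G_0)|}\le2e^{2\lambda^2B^2/n}$. Summing
over the pairs and averaging over $(X_i)$ bounds the right side of
\eqref{eq:symm} by
$2K_1(\varepsilon)\exp(\lambda\varepsilon/8+2\lambda^2B^2/n)$. Hence, by
Markov's inequality,
\[
  \PP(\Delta_1>\varepsilon/2)\le2K_1(\varepsilon)
  \exp\Bigl(-\frac{3\lambda\varepsilon}8+\frac{2\lambda^2B^2}n\Bigr).
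\]
Taking $\lambda=n\varepsilon/(8B^2)$ gives the first term of \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)}]
Let $L=\log(3/\delta)>1$, and write the $i$th term of \eqref{eq:tail} as
$2K_i(\varepsilon)\exp(-c_iN_i\varepsilon^2)$. Let $D>0$ be the sup-norm
diameter of $\FD$, and set $N_i(\delta)=L/(c_iD^2)$. We claim that
\begin{equation}\label{eq:exponent}
  c_iN_i\varepsilon^2\ge3L\log\bar K_i,\qquad
  \bar K_i:=\max\{K_i(\varepsilon),2\},\quad i=1,2 .
\end{equation}
With $K_i(\varepsilon)$ in place of $\bar K_i$, this follows from
$\varepsilon\ge r(\varepsilon)$ and $64^2\ge3\cdot1296$. If either
$K_i(\varepsilon)$ is less than $2$, then $K_2(\varepsilon)=1$. In that case
$\varepsilon\ge3D$, so $c_iN_i\varepsilon^2\ge9L\ge3L\log2$. This proves
\eqref{eq:exponent}.

Each term of \eqref{eq:tail} is therefore at most
\[
  2\bar K_i^{\,1-3L}\le4\cdot8^{-L}\le4e^{-2L}=\frac{4\delta^2}9<\frac\delta2 ,
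\]
so $\Delta\le\varepsilon$ with probability at least $1-\delta$. On this event,
every $G\in\GG$ satisfies
\[
  \MMD(\hat G)\le\hMMD(\hat G)+\varepsilon\le\hMMD(G)+\varepsilon
  \le\MMD(G)+2\varepsilon .\qedhere
\]
\end{proof}

\section{The Case of a Single Test Function}
\label{app:single}

This example is not part of the proof. It shows that \eqref{eq:original} cannot
be asserted for a class with one element.

Take $d=1$, $P=\hat P=\mathcal N(0,1)$, $w\equiv1$ and $\FD=\{\sin\}$, so that
$Q=P$ and we may take $B=\beta=\gamma=m=1$. Let $\GG$ consist of the constant
maps with values $\theta\in[-\pi/2,\pi/2]$, and let $\delta=1/2$. The
population and empirical losses are $|\sin\theta|$ and
$|\sin\theta-\tilde Q\sin|$. The excess risk of $\hat G$ thus equals
$|\tilde Q\sin|$, whatever the value of $N_1$. By the central limit theorem,
for every sufficiently large $N_2$ it exceeds $25/N_2$ with probability greater
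than $1/2$.

On the other hand, $K_2\equiv1$ and
$K_1(\varepsilon)=\lceil16\pi/\varepsilon\rceil$, so the equation
$\varepsilon=r(\varepsilon)$ reads
\[
  N_1=64^2(\log6)\,\varepsilon^{-2}\log\lceil16\pi/\varepsilon\rceil .
\]
On each interval where the ceiling equals a fixed integer $k\ge2$, the right
side sweeps out an interval of length greater than one. Hence the equation has
a solution along a sequence $N_1\to\infty$, and $\varepsilon(\delta)\to0$ along
this sequence. For fixed $N_2$, the bound $24/N_2+2\varepsilon(\delta)$ on the
excess risk in \eqref{eq:original} eventually falls below $25/N_2$. Thus
\eqref{eq:original} fails with probability greater than $\delta$ for
arbitrarily large $N_1$ and $N_2$.

\end{document}
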